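# Necessary and Sufficient Conditions for the Consistency of Running Linear Fits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Running Lines, Nonparametric Regression, Universal Consistency, Leverage

### Abstract

We determine when the unmodified least squares line through $a_n$ observations to the left of a point and $b_n$ to its right is mean square consistent. Suppose only that $\mathrm EY^2<\infty$ and $(a_n+b_n)/n\to0$. We show that the mean squared error equals the conditional variance times the expected leverage, up to a term that vanishes almost everywhere and in the mean. The smoother is consistent for all such distributions if and only if $\min(a_n,b_n)\to\infty$, however unbalanced the window. If $X$ has no singular continuous component, then $a_n+b_n\to\infty$ is enough. One sided smoothers are therefore consistent in that case, and we show that they can fail otherwise. The global results persist when the windows are chosen from the data.

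## 1. Running Lines on Arbitrary Designs.

A running linear smoother estimates the regression of $Y$ on a real variable $X$ at a point $x$ by fitting a least squares line to the $a_n$ observations just below $x$ and the $b_n$ just above it. Put $k_n=a_n+b_n$. The smoother is central if $a_n=b_n$, left sided if $b_n=1$, and right sided if $a_n=1$. Central fits underlie the Supersmoother of Friedman and Stuetzle (1982). All three kinds enter the Split Linear Smoother of McDonald and Owen (1984).

Owen and Marhoul (1984), the closest earlier work, prove that these three smoothers are mean square consistent at almost every $x$. In their theorem $X$ lies in $[0,1]$, and its distribution consists of finitely many atoms and a continuous positive density. The conditional variance is bounded, and the regression satisfies a Lipschitz condition at all but finitely many points. They also need $k_n\to\infty$ and $k_n^3/n^2\to0$, which excludes the customary order $n^{4/5}$.

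Stone (1977) and Devroye (1981) show that local averages need no such distributional conditions, for global and for pointwise consistency respectively. Györfi, Pestov, Walk and Weiss (2026) give mean square criteria for nearest neighbor averages in metric spaces. The weights of a linear fit, however, change sign and are not uniformly dominated by those of an average.

The usual response has been to alter the fit. Stone (1977) trims the weights, Breiman and Friedman (1982) truncate the standardized target, and Kohler (2002) bounds the coefficients of a local polynomial. Gaïffas (2005) treats vanishing design densities with another modified fit. For kernel windows of fixed width there is good reason for this: Seifert and Gasser (1996) show that the unconditional variance can be infinite.

Here the fit is left as it is. We replace the conditions of Owen and Marhoul on $Y$ by $\mathrm EY^2<\infty$, allow any density and any atoms, and replace $k_n^3/n^2\to0$ by the necessary condition $k_n/n\to0$. We then find exactly what more is needed for arbitrary $X$. We know of no earlier necessary and sufficient conditions for these smoothers.

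## 2. Notation.

Write the distribution of $X$ as $F=F_d+F_{ac}+F_{sc}$, the sum of its discrete, absolutely continuous and singular continuous parts. Let $m(x)=\mathrm E(Y\mid X=x)$ and $\sigma^2(x)=\mathrm V(Y\mid X=x)$. The letter $C$ denotes absolute constants, and $|A|$ is the cardinality or Lebesgue measure of $A$.

Let $Q$ be the quantile function of $F$. Take i.i.d. pairs $(U_i,Y_i)$, $i\ge0$, with $U_i$ uniform on $(0,1)$, and put $X_i=Q(U_i)$. Given $U_i=u$, the response $Y_i$ has the law of $Y$ given $X=Q(u)$. The sample consists of the indices $1,\dots,n$, and index $0$ is a test point.

Fix $u\in(0,1)$, $x=Q(u)$ and integers $a,b\ge1$. Let $J^-$ index the $a$ largest sample values $U_i<u$, and $J^+$ the $b$ smallest $U_i>u$. If a side has too few points, which we call a shortfall, take all it has. The window is $J=J^-\cup J^+$, except that $J=\emptyset$ if either side is empty. With $\bar X$ the window mean and $\mathrm{SS}=\sum_J(X_i-\bar X)^2$, the weights and the smooth are

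$$w_i=\frac1{|J|}+\frac{(x-\bar X)(X_i-\bar X)}{\mathrm{SS}},\qquad m_n^{a,b}[u]=\sum_{i\in J}w_iY_i ,$$

where $0/0=0$. The leverage is

$$h_n^{a,b}[u]=\sum_{i\in J}w_i^2=\frac1{|J|}+\frac{(x-\bar X)^2}{\mathrm{SS}} .$$

The smooth and the leverage are zero if $J=\emptyset$. Superscripts are dropped when $(a,b)=(a_n,b_n)$, and we take $k_n\le n$. Lemma 1 gives $h_n\le1$, so

$$m_n[u]^2\le\sum_{i\in J}Y_i^2. \tag{1}$$

Put $r_n[u]=\mathrm E(m_n[u]-m(x))^2$ and $H_n[u]=\mathrm Eh_n[u]$.

To smooth at a point $x$ that is not an atom, use $u=F(x)$. At an atom, draw $u$ uniformly from $(F(x-),F(x))$, which breaks ties at random. Denote the resulting mean squared error and expected leverage by $r_n(x)$ and $H_n(x)$. The smoother is *pointwise consistent* if $r_n(x)\to0$ for $F$-almost all $x$, and *globally consistent* if $\int r_n\,dF\to0$.

The left sided smoother of Owen and Marhoul has $(a_n,b_n)=(k_n-1,1)$. Remark 1 covers their rule at atoms.

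## 3. Main Result.

The proof below rests on seven Lemmas, which are deferred to section 5. There are two assumptions:

(I) $\mathrm EY^2<\infty$.

(II) $k_n/n\to0$.

Both follow from the hypotheses of Owen and Marhoul. They allow $m$ and $\sigma^2$ to be unbounded on every interval.

**Theorem 1**

*(a) If (I) and (II) hold, then for every $F$*

$$r_n(x)-\sigma^2(x)H_n(x)\to0\quad\text{for $F$-almost all $x$, and in } L^1(F).$$

*(b) The smoother is consistent for every distribution satisfying (I) and $F_{sc}=0$ if and only if $k_n\to\infty$ and $k_n/n\to0$.*

*(c) The smoother is consistent for every distribution satisfying (I) if and only if $\min(a_n,b_n)\to\infty$ and $k_n/n\to0$.*

*Parts (b) and (c) hold both for pointwise and for global consistency.*

**Proof:** For (a) it suffices to prove convergence for almost all $u$ and in $L^1(0,1)$, since convergence at an atom follows from the latter. Conditioning on the $U_i$ gives $r_n[u]=\mathcal B_n(m)+\mathcal V_n(\sigma^2)$, where

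$$\mathcal B_n(\phi)=\mathrm E\Big(\sum_Jw_i\phi(X_i)-\phi(x)\Big)^2,\qquad \mathcal V_n(\tau)=\mathrm E\sum_Jw_i^2\,\tau(X_i).$$

As in Stone (1977) and Devroye (1981), we begin with a dense class. Let $\mathcal D$ consist of the bounded Lipschitz functions $\phi$ for which $\phi\circ Q$ is constant on $(0,\eta]$ and on $[1-\eta,1)$ for some $\eta>0$. Clipping the argument of a bounded Lipschitz function to $[Q(\eta),Q(1-\eta)]$ shows that $\mathcal D$ is dense in $L^1(F)$ and $L^2(F)$. For every $\epsilon>0$,

$$\mathrm P(|U_i-u|>\epsilon\text{ for some } i\in J)\le2\,\mathrm P(\mathrm{Bin}(n,\epsilon)<k_n). \tag{2}$$

By (II) this is exponentially small in $n$, uniformly in $u$.

Take the variance first. For $\tau\in\mathcal D$,

$$|\mathcal V_n(\tau)-\tau(x)H_n[u]|\le\mathrm E\max_J|\tau(X_i)-\tau(x)| .$$

The right side is bounded, and it tends to zero wherever $Q$ is continuous.

For the bias, let $\phi\in\mathcal D$ have Lipschitz constant $\Lambda$, and take $\epsilon\le\eta/3$. By (1), the event in (2) contributes $o(1)$ to $\mathcal B_n(\phi)$, uniformly in $u$. An empty window contributes at most $\|\phi\|_\infty^2(u^n+(1-u)^n)$. Outside these two events the error is zero if $u\notin[2\eta/3,1-2\eta/3]$. For the other $u$ it is at most $2\Lambda(Q(u+\epsilon)-Q(u-\epsilon))$ by Lemma 1. Hence $\mathcal B_n(\phi)\to0$ boundedly almost everywhere.

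For general $m$ and $\sigma^2$,

$$\mathcal B_n(m)\le3\mathcal B_n(\phi)+3(m-\phi)^2(x)+3\,\mathrm E\Big(\sum_Jw_i(m-\phi)(X_i)\Big)^2,$$

$$|\mathcal V_n(\sigma^2)-\sigma^2(x)H_n[u]|\le|\mathcal V_n(\tau)-\tau(x)H_n[u]|+|\sigma^2-\tau|(x)+\mathcal V_n(|\sigma^2-\tau|).$$

The last expectation in each line is $\mathrm Em_n[u]^2$ for a new response. In the first line the response is $(m-\phi)(X)$. In the second it is $|\sigma^2-\tau|^{1/2}(X)$ times an independent random sign.

Choose $\phi,\tau\in\mathcal D$ so that both responses have second moment at most $\gamma$. By Lemma 3, the integral of each left side has upper limit at most $C\gamma$. By Lemma 5 and Markov's inequality, the pointwise upper limit of each left side exceeds $\lambda$ only on a set of measure at most $C\gamma/\lambda$. Letting $\gamma\to0$ proves (a).

For sufficiency in (b) and (c), it is now enough that $H_n[u]\to0$ almost everywhere, because $H_n\le1$. If $\min(a_n,b_n)\to\infty$, this follows from Lemma 1, since the probability of a shortfall tends to zero. If only $k_n\to\infty$, Lemma 1 gives $h_n\le h_n^{L,1}+h_n^{1,L}$ as soon as $k_n\ge2L$. When $F_{sc}=0$, Lemma 6 then applies at almost every $u$.

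Necessity takes three examples. Each defeats both kinds of consistency.

First suppose $k_n=k$ along a subsequence. Let $X$ be uniform and $Y$ an independent random sign. Along the subsequence, $r_n=H_n\ge\mathrm P(J\neq\emptyset)/k\to1/k$.

Next suppose $a_n/n\to\alpha$ and $b_n/n\to\alpha'$ along a subsequence, with $\ell=\min(\max(\alpha,\alpha'),1/4)>0$. Let $X$ be uniform on $[0,1]$, and let $Y$ indicate the event $|X-\frac12|\le\ell/16$. If $m(x)=1$, the smooth at $x$ converges almost surely along the subsequence to the population linear fit on $I=[x-\alpha,x+\alpha']\cap[0,1]$. The kernel of that fit is bounded by $4/|I|\le4/\ell$, so the limit is at most $1/2$. Fatou's lemma shows inconsistency.

Finally suppose $k_n\to\infty$ and $k_n/n\to0$, but $\min(a_n,b_n)\not\to\infty$. Take $F$ from Lemma 7 and let $Y$ be an independent random sign. Then $r_n=H_n\le1$ and $\int r_n\,dF\not\to0$. By bounded convergence, pointwise consistency fails too. ∎

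## 4. Further Results.

We now consider individual designs, singular designs, and windows selected from the data.

**Corollary 1** Assume (II) and fix $F$. The smoother is pointwise consistent for every square integrable response if and only if $H_n\to0$ $F$-almost everywhere. The same holds for global consistency, with $\int H_n\,dF\to0$. For a square integrable noiseless response it is always consistent in both senses, even with $k_n$ bounded.

**Proof** Apply Theorem 1(a), taking $\sigma^2\equiv1$ for necessity. ∎

Many singular designs, including the Cantor distribution, are harmless even for one sided windows.

**Corollary 2** Assume (I) and (II). If $F$ is Hölder continuous of some positive order and $k_n\ge(\log n)^3$ for large $n$, the smoother is pointwise and globally consistent.

**Proof** By reflection it suffices to show $H_n[u]\to0$ almost everywhere along those $n$ with $a_n\ge k_n/2$. Fix an integer $L\ge2$, and put $t=t_j=L^22^{-j}$ and $T=T_j=j^32^{-j}/30$. We claim that for almost all $u$ and all large $j$,

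$$Q(u)-Q(u-t)\le(Q(u)-Q(u-T))/L. \tag{3}$$

Cover a fixed compact subinterval of $(0,1)$ by adjacent cells $[c,c+T]$, and on each put $G(u)=\log(Q(u)-Q(c))$. If (3) fails at a point $u\ge c+2t$ of the cell, then $G(u)-G(u-t)\ge1/L$. The Hölder condition bounds $Q(c+t)-Q(c)$ below by a constant times a power of $t$, so

$$\int_{c+2t}^{c+T}(G(u)-G(u-t))\,du\le t\,(G(c+T)-G(c+t))=O(jt).$$

Thus (3) fails on a fraction $O(jt/T)=O(j^{-2})$ of each cell. The Borel–Cantelli lemma proves the claim.

Let $2^j\le n<2^{j+1}$. By Chebyshev's inequality, with probability at least $1-2/L-o(1)$, the $L$ nearest points of $J^-$ lie above $u-t$ and the farthest lies below $u-T$. On this event give weight $(1+\theta)/L$ to each of the former and $-\theta$ to the latter. By (3), some $\theta\in[0,2/L]$ makes these weights reproduce $x$. Lemma 1 then gives $h_n\le6/L$. So $\limsup H_n[u]\le8/L$, and $L$ is arbitrary. ∎

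Dony, Einmahl and Mason (2006) prove consistency of local polynomial kernel fits uniformly in the bandwidth, under regularity conditions on a design density. For running lines, mean square consistency is uniform in the window without such conditions.

**Theorem 2 (Windows chosen from the data)** *Assume (I). Let $\ell_n\to\infty$, $2\ell_n\le K_n$ and $K_n/n\to0$, with $\ell_n,K_n$ integers. Let $\mathcal W_n$ be the set of pairs with $\min(a,b)\ge\ell_n$ and $a+b\le K_n$. Then*

$$\mathrm E\max_{(a,b)\in\mathcal W_n}\big(m_n^{a,b}[U_0]-m(X_0)\big)^2\to0 .$$

*If $F_{sc}=0$, then $\mathcal W_n$ may be enlarged to all pairs with $\ell_n\le a+b\le K_n$.*

**Proof** The square root of the left side is a seminorm in the response, bounded by $C(\mathrm EY^2)^{1/2}$ by Lemma 3. Approximate $m$ by a member of $\mathcal D$, and truncate and conditionally recenter $Y-m(X)$. It then suffices to treat two cases. The first is $Y=\phi(X)$ with $\phi\in\mathcal D$. Here the bias argument of section 3 holds simultaneously for all windows with $a+b\le K_n$.

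The second case is $|Y|\le1$ with $m=0$. Put $h^*=\max_{\mathcal W_n}h_n^{a,b}[U_0]$. Lemmas 1 and 6 and bounded convergence give $\mathrm Eh^*\to0$.

Sort the $n+1$ points by $U_i$ and cut them into consecutive blocks of size $L$, the last possibly shorter. Fit a line in each block, and write $Y_i=Y_i'+Y_i''$ for the fit and the residual. Each block fit is a projection of rank at most two, so $\mathrm E\sum_iY_i'^2\le2\lceil(n+1)/L\rceil$. The pairs $(U_i,Y_i')$ are exchangeable, so Lemma 3 bounds their contribution by $C/L$ when $n\ge L$.

The weights are affine in $X_i$, so a block contained in $J$ contributes nothing to $\sum_Jw_iY_i''$. At most three other blocks meet $J$: one at each end and the one containing index $0$. Hence $(\sum_Jw_iY_i'')^2\le3Lh^*$ for every window in $\mathcal W_n$. Let $n\to\infty$ and then $L\to\infty$. ∎

**Corollary 3** Under the conditions of Theorem 2, any convex combination of smooths with windows in $\mathcal W_n$ is globally consistent. The coefficients may depend on the target and on all the data. If only a fixed finite number of nonrandom window sequences are combined, the result is also pointwise consistent.

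**Proof** The squared error of the combination is at most the largest squared error of its components. Apply Theorems 2 and 1. ∎

This covers spans chosen from $\mathcal W_n$ by local cross-validation. It also covers the Supersmoother and the Split Linear Smoother, regarded as convex combinations as in Owen and Marhoul (1984). The first is covered for every $F$, and the second whenever $F_{sc}=0$.

**Remark 1** At an observed value $x$, Owen and Marhoul use the $k_n$ largest observations not exceeding $x$. If $x$ is an atom and (II) holds, these all equal $x$ except with exponentially small probability. The argument used for shortfalls in Lemma 5 then gives $r_n(x)=\sigma^2(x)/k_n+o(1)$, and also $H_n(x)=1/k_n+o(1)$. Our counterexamples have no atoms. So the pointwise statements of Theorem 1 hold for their rule as well.

**Remark 2** Assume (I), (II) and $k_n\to\infty$. For any $F$, the proof gives $r_n(x)\to0$ at $(F_d+F_{ac})$-almost all $x$. A one sided smoother can fail pointwise only on the singular continuous part of the design, and only through its variance.

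## 5. Proof of Lemmas.

Lemmas 3 and 5 take the place of the domination of weights that is available for local averages. Both use the deterministic inequality of Lemma 2. Most of the work is in Lemma 5, which must handle all sample sizes at once, a random denominator, and noise whose variance is merely integrable.

The tools are classical: Vitali selection, decomposition at a level set of the maximal function, and an integral in the manner of Marcinkiewicz (Stein (1970), chapter I). Let $Mf(u)$ be the supremum of the means of $|f|$ over intervals containing $u$. We use the facts that $|f|\le Mf$ almost everywhere, that $\|Mf\|_2\le C\|f\|_2$, and that $\{Mf>\lambda\}$ is open with measure at most $C\|f\|_1/\lambda$. Integrable functions on $(0,1)$ are extended by zero, and $f_I$ is the mean of $f$ on $I$.

**Lemma 1:** Let $J\neq\emptyset$.

(a) The leverage $h$ is the minimum of $\sum_Jv_i^2$ subject to $\sum v_i=1$ and $\sum v_iX_i=x$. In particular it is nonincreasing in $a$ and in $b$.

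(b) If $x\ge\bar X$ then $h\le1/|J^+|$, and if $x\le\bar X$ then $h\le1/|J^-|$.

(c) If $\phi$ has Lipschitz constant $\Lambda$, then $|\sum_Jw_i\phi(X_i)-\phi(x)|\le2\Lambda(\max_JX_i-\min_JX_i)$.

**Proof:** The vector $w$ satisfies the constraints and lies in the span of the constraint vectors, which proves (a). If $x\ge\bar X$, then $w_i\ge h$ on $J^+$, so $h\ge|J^+|h^2$. The other half of (b) is symmetric. For (c), the fitted slope is a weighted mean of difference quotients, so its modulus is at most $\Lambda$. Also $x$ lies within the range of the window. ∎

For the next Lemma let $q$ be nondecreasing on $(0,1)$ and let $f\in L^2(0,1)$. For an interval $I$ on which $q$ is bounded, put

$$V(I)=\int_I(q-q_I)^2,\qquad \beta_I=\frac1{V(I)}\int_I(q-q_I)f .$$

Let $f^*(u)$ be the supremum of $|\beta_I(q(u)-q_I)|$ over such open intervals $I\ni u$ with rational endpoints. This is a relative of the matrix weighted maximal function of Christ and Goldberg (2001). Local polynomial projections for general measures are studied by Rahm, Sawyer and Wick (2018). No result of those papers is used here.

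**Lemma 2:** $\|f^*\|_2\le C\|f\|_2$.

**Proof:** By monotone convergence we may restrict the supremum to finitely many intervals, and then take $q$ bounded. We first show that every finite family $\mathcal F$ of open intervals has a disjoint subfamily $\mathcal G$ with

$$\int\max_{I\in\mathcal F}(q-q_I)^21_I\le C\sum_{I\in\mathcal G}V(I). \tag{4}$$

If $I\subset D$ and $c$ is a constant, then $|q-q_I|\le|q-c|+M((q-c)1_D)$ on $I$. So the intervals inside $D$ together contribute at most $C\int_D(q-c)^2$ to the left side of (4).

Select an interval $I_0$ with the largest value $V_0$ of $V$, discard all intervals that meet it, and repeat. It suffices to show that those discarded with $I_0$ contribute at most $CV_0$. For those inside $I_0$, take $D=I_0$ and $c=q_{I_0}$. Each of the others contains an endpoint $e$ of $I_0$.

Fix $e$ and consider the discarded intervals containing $e$ that extend at least as far to its right as to its left. The opposite case is symmetric. Among them let $I_1$ reach farthest right and $I_2=(s,t)$ farthest left, and put $c=q_{I_1}$. Since $(e,t)\subset I_1\cap I_2$,

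$$(e-s)(q_{I_2}-c)^2\le(t-e)(q_{I_2}-c)^2\le4V_0 .$$

Hence $\int_s^e(q-c)^2\le10V_0$. The set $D=I_1\cup I_2$ contains all the intervals considered, and $\int_D(q-c)^2\le11V_0$. This proves (4).

For $\theta>0$, let $\mathcal C_\theta$ be the closed convex set of $\psi\in L^2$ for which $\psi-\theta q$ is nonincreasing. Let $d(\theta)$ be the squared distance from $f$ to $\mathcal C_\theta$. These sets contain $0$ and grow with $\theta$, so $d$ is nonincreasing and $0\le d\le\|f\|_2^2$.

Let $\mathcal G$ be a disjoint family with every $\beta_I\ge2\theta$, and put $\chi=\sum_{\mathcal G}(q-q_I)1_I$. Let $\psi$ be the point of $\mathcal C_\theta$ nearest to $f$. Since $q-\chi$ is nondecreasing, $\psi+\theta\chi\in\mathcal C_{2\theta}$.

Oppositely monotone functions have nonpositive covariance on each $I$, so $\langle\psi,\chi\rangle\le\theta\langle q,\chi\rangle=\theta\|\chi\|_2^2$. Also $\langle f,\chi\rangle\ge2\theta\|\chi\|_2^2$. Therefore

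$$d(2\theta)\le\|f-\psi-\theta\chi\|_2^2\le d(\theta)-\theta^2\sum_{\mathcal G}V(I).$$

By (4), the intervals with $2\theta\le\beta_I<4\theta$ contribute at most $C(d(\theta)-d(2\theta))$ to $\|f^*\|_2^2$. Sum over $\theta=2^j$, $j\in\mathbb Z$, and treat negative slopes by changing the sign of $f$. ∎

**Lemma 3:** $\mathrm E\max_{a,b}m_n^{a,b}[U_0]^2\le C\,\mathrm EY_0^2$. For this the pairs $(U_i,Y_i)$, $0\le i\le n$, need only be exchangeable, with distinct $U_i$.

**Proof:** Sort the $n+1$ points by $U_i$. Let $\Phi_i$ be the largest modulus at $X_i$ of a line fitted to a run of consecutive points containing $i$. Represent the sorted abscissas and responses by step functions $q$ and $f$ on $n+1$ equal cells. On the cell of point $i$ we have $\Phi_i\le Mf+f^*$. Lemma 2 gives $\sum\Phi_i^2\le C\sum Y_i^2$, and exchangeability gives $\mathrm E\Phi_0^2\le C\,\mathrm EY_0^2$.

If $J\neq\emptyset$, then $J\cup\{0\}$ is a run. By the least squares updating formula, its fitted value at $X_0$ is $(m_n^{a,b}[U_0]+hY_0)/(1+h)$. Since $h\le1$, it follows that $|m_n^{a,b}[U_0]|\le2\Phi_0+|Y_0|$. ∎

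**Lemma 4:** Let $(\xi_i,\zeta_i)$ be finitely many independent pairs with $\mathrm E\xi_i=0$ and $0\le\zeta_i\le1$. Put $\mu=\sum\mathrm E\zeta_i$. For any constant $\gamma$,

$$\mathrm E\,\frac{(\gamma+\sum\xi_i)^2}{(1+\sum\zeta_i)^2}\le C\,\frac{\gamma^2+\sum\mathrm E\xi_i^2}{(1+\mu)^2}.$$

**Proof:** We have $\mathrm Ee^{-\zeta_i}\le e^{-\mathrm E\zeta_i/2}$ and

$$|\mathrm E\xi_ie^{-\zeta_i}|=|\mathrm E\xi_i(e^{-\zeta_i}-1)|\le(\mathrm E\xi_i^2\,\mathrm E\zeta_i)^{1/2}.$$

Independence and the Cauchy–Schwarz inequality then give

$$\mathrm Ee^{-\sum\zeta_i}\le e^{-\mu/2},\qquad \mathrm E\Big(\sum\xi_i\Big)^2e^{-\sum\zeta_i}\le e^{1-\mu/2}(1+\mu)\sum\mathrm E\xi_i^2 .$$

Now use $(1+t)^{-2}\le16(1+\mu)^{-2}+e^{\mu/4-t}$ for $t\ge0$, and the boundedness of $(1+\mu)^3e^{-\mu/4}$. ∎

**Lemma 5:** Under (I) and (II), for every $\lambda>0$,

$$\big|\{u:\limsup_n\mathrm Em_n[u]^2>\lambda\}\big|\le C\,\mathrm EY^2/\lambda .$$

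**Proof:** It is enough to prove this with $C\lambda$ in place of $\lambda$ on the left.

*Step 1: the exceptional set.* Put $f(u)=\mathrm E(Y_1\mid U_1=u)$, $g(u)=\mathrm E(Y_1^2\mid U_1=u)$ and $\Omega=\{Mg>\lambda\}$. Write the components of $\Omega$ as $B=(p-\delta,p)$. The mean of $g$ is at most $\lambda$ on any interval with an endpoint outside $\Omega$. Integrating over level sets gives

$$\int_I\phi g\le\lambda\int_I\phi \tag{5}$$

whenever $\phi\ge0$ is monotone on $I$ and is largest at an endpoint outside $\Omega$.

Use the notation of Lemma 2 with $q=Q$, and write $V(v,u)$ for $V((v,u))$. As a function of $u$ it is locally absolutely continuous, with derivative

$$V'(v,u)=(Q(u)-Q_{(v,u)})^2$$

almost everywhere. For components with $p+\delta<1$ and $v\in B\cap(0,1)$, put $D(v)=Q(p+\delta)-Q(v)$. Summing over these components, define

$$\Psi(u)=\sum_B\int_{B\cap(0,u)}g(v)\,\frac{V'(v,u)}{D(v)\sqrt{\delta V(v,u)}}\;1\{0<V(v,u)<\delta D(v)^2\}\,dv .$$

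Integrating first in $u$, with $V$ as the new variable, gives $\int\Psi\le2\int g$.

Exclude the intervals $(p-\delta,p+3\delta)$, the sets $\{\Psi>\lambda\}$ and $\{f^{*2}>\lambda\}$, and the discontinuities of $Q$. Exclude also the sets obtained by interchanging left and right in this construction. By Lemma 2, the total measure excluded is at most $C\,\mathrm EY^2/\lambda$. Fix any remaining $u$, and let $n$ be so large that $a=a_n$ and $b=b_n$ are at most $n/2$.

*Step 2: reduction to one side.* A shortfall persists when observation $i$ is deleted, and the remaining sample is independent of $Y_i$. By (1), shortfalls therefore contribute at most $n\,\mathrm EY^2$ times an exponentially small probability. We ignore them from now on. Quantities built from one side are set to zero if that side has a shortfall.

Use subscripts $\pm$ for means and sums of squares over $J^\pm$. Let $A_\pm^2$ be the mean of $Y_i^2$ over $J^\pm$, and put

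$$N=\sum_{J^-}(X_i-\bar X_-)Y_i,\qquad \Delta=\mathrm{SS}_-+(x-\bar X_-)^2,\qquad T_-=\frac{(x-\bar X_-)|N|}{\Delta}.$$

Define $T_+$ symmetrically.

Suppose $x\ge\bar X$. Then $h\le1/b$, so $|\sum_{J^+}w_iY_i|\le A_+$ and $|\sum_{J^-}w_i|=|1-\sum_{J^+}w_i|\le2$. Moreover

$$\sum_{J^-}w_iY_i=\bar Y_-\sum_{J^-}w_i+\frac{(x-\bar X)N}{\mathrm{SS}} .$$

Here $0\le x-\bar X\le x-\bar X_-$, and $\mathrm{SS}\ge\mathrm{SS}_-+\frac{ab}{a+b}(\bar X_+-\bar X_-)^2\ge\Delta/2$. Together with the symmetric case this gives

$$|m_n[u]|\le2(A_-+A_++T_-+T_+).$$

It suffices to bound $\mathrm EA_-^2$ and $\mathrm ET_-^2$. By (5),

$$\mathrm EA_-^2\le\int_0^u g(v)\,\frac na\,\mathrm P(\mathrm{Bin}(n-1,u-v)<a)\,dv\le\lambda, \tag{6}$$

because the factor multiplying $g$ is nondecreasing and has integral at most one. Since $T_-=0$ when $a=1$, assume $a\ge2$.

*Step 3: passage to population quantities.* Let $s$ be the smallest $U_i$ in $J^-$, and let $\mathrm E_s$ denote expectation given $s$. Given $s$, the other $a-1$ points are i.i.d. uniform on $I=(s,u)$. Put $\rho=(a-1)/(u-s)$. Let $\nu$ be a unit mass at $s$ plus $\rho$ times Lebesgue measure on $I$, so that $\mathrm E_sA_-^2=a^{-1}\int g\,d\nu$. Define

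$$Z=Q-Q\big(\tfrac{s+u}2\big),\qquad S=\int_IZ^2,\qquad \Sigma=Z(u)^2+\int Z^2d\nu .$$

If $\Sigma=0$ then $T_-=0$, so assume $\Sigma>0$. Write $Z_i=Z(U_i)$, with mean $\bar Z$ over $J^-$. Sums in this step are over $J^-$.

Let $G$ be the event that each half of $I$ holds at least $(a-1)/4$ of the interior points. Given $s$ and any one observation of $J^-$, Hoeffding's inequality bounds the probability of $G^c$ by $Ce^{-a/C}$. Since $|N|\le(a\,\mathrm{SS}_-)^{1/2}A_-$, we have $T_-^2\le\sum Y_i^2$. Hence

$$\mathrm ET_-^21_{G^c}\le Cae^{-a/C}\,\mathrm EA_-^2\le C\lambda .$$

On $G$, at least $a/8$ points have $Z_i\bar Z\le0$, so $a\bar Z^2\le8\,\mathrm{SS}_-$. We also have the identities

$$x-\bar X_-=Z(u)-\bar Z,\qquad N=\sum Z_i(Y_i-f_I)-a\bar Z(\bar Y_--f_I).$$

It follows that $Z(u)^2+\sum Z_i^2\le17\Delta$ and $|\bar ZN|\le\sqrt8\,\Delta A_-$ on $G$. Therefore, on $G$,

$$T_-\le C\big(A_-+\sqrt a\,|\bar Y_--f_I|+R\big),\qquad R=\frac{Z(u)\,|\sum Z_i(Y_i-f_I)|}{Z(u)^2+\sum Z_i^2}.$$

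The variables $Y_i-f_I$ are conditionally independent, and all but one are centered. Also $f_I^2\le g_I\le\lambda$. So $\mathrm E_s\,a(\bar Y_--f_I)^2\le2\mathrm E_sA_-^2+2\lambda$, and only $R$ remains.

Condition also on the response $Y_s$ at $s$. Apply Lemma 4 to the interior points, with $\xi_i$ the centered version of $Z_i(Y_i-f_I)$, and with

$$\zeta_i=\frac{Z_i^2}{Z(u)^2+Z(s)^2},\qquad \gamma=Z(s)(Y_s-f_I)+\rho\beta_IV(I).$$

The monotonicity of $Q$ ensures $\zeta_i\le1$. Writing $\kappa(v)=Z(u)^2Z(v)^2/\Sigma^2$, we obtain

$$\mathrm E_sR^2\le C\,\frac{Z(u)^2\rho^2\beta_I^2V(I)^2}{\Sigma^2}+C\int\kappa\,(g+\lambda)\,d\nu . \tag{7}$$

Comparing $Z(u)$ with the mean of $Z$ on $(v,u)$ gives

$$Z(u)^2\le2V'(v,u)+\frac{2S}{u-v},\qquad s\le v<u. \tag{8}$$

The first term of (7) vanishes if $V(I)=0$. Otherwise $\beta_I^2V'(s,u)\le f^*(u)^2\le\lambda$, by approximating $I$ with rational intervals containing $u$. Also $\beta_I^2V(I)\le\int_If^2\le\lambda(u-s)$ and $\rho V(I)\le\rho S\le\Sigma$. By (8) with $v=s$, the first term of (7) is at most $C\lambda$. Since $\int\kappa\,d\nu\le1$, it remains to prove

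$$\mathrm E\int\kappa g\,d\nu\le C\lambda . \tag{9}$$

*Step 4: the far end of the window.* The function $\kappa$ is nonincreasing on the left half of $I$ and nondecreasing on the right half. If $s\notin\Omega$, then $g(s)\le\lambda$ almost surely, and (5) gives $\int\kappa g\,d\nu\le\lambda$.

Suppose instead that $s\in B=(p-\delta,p)$. Then $u\ge p+3\delta$, so $p+\delta\le(s+u)/2$. By (5) the range $[p,u)$ contributes at most $\lambda$. Only $v\in[s,p)$ is left.

On $(0,u)$ the variable $s$ has density

$$\omega(s)=a\binom na(u-s)^{a-1}(1-u+s)^{n-a}.$$

The same formula on $(u-1,u)$, extended by zero, is a unimodal probability density. Stirling's formula gives $\binom nar^a(1-r)^{n-a}\le\{n/(2\pi a(n-a))\}^{1/2}$ for $0\le r\le1$. Since $a\le n/2$,

$$\omega(s)\le\sqrt a/(u-s). \tag{10}$$

Call $v\in[s,p)$ *mild* if $\delta Z(v)^2\le4S$. For mild $v$ we have $\kappa(v)\le\min(1,4/(\rho\delta))$. So under the continuous part of $\nu$ the mild points contribute at most $(4/\delta)\int_Bg\le4\lambda$.

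A mild atom at $s$ contributes at most $g(s)\min(1,4/(\rho\delta))$, which must be integrated against $\omega$. By (5), the components on which $\omega$ is monotone give at most $\lambda$ in total. At most one component remains, the one containing the mode. It gives at most $8\lambda$, because $\omega/\rho\le2$ by (10).

Now let $v$ not be mild, and abbreviate $D=D(v)$, $V=V(v,u)$ and $V'=V'(v,u)$. We have $\delta Z(p+\delta)^2\le\int_p^{p+\delta}Z^2\le S$ and $D=|Z(v)|-|Z(p+\delta)|$. Consequently

$$D\le|Z(v)|\le2D,\qquad V\le S<\delta D^2,\qquad \Sigma\ge(1+\rho(v-s))D^2+\rho V .$$

By (8) and $u-v\ge(u-s)/2$,

$$\kappa(v)\le\frac4{a-1}+\frac{8D^2V'}{\{(1+\rho(v-s))D^2+\rho V\}^2}.$$

By (6), the first term contributes at most $8\lambda$ to (9). The second vanishes when $V=0$, because $Q$ is continuous at $u$.

For the second term put $\rho_B=a/(u-p)$. For all $s\in B$ we have $\frac38\rho_B\le\rho\le\rho_B$, and (10) gives $\omega(s)\le(\rho_B/\delta)^{1/2}$. Integrate over $s$ with $v$ fixed, counting both the atom and the continuous part of $\nu$. The coefficient of $g(v)\,dv$ vanishes unless $0<V<\delta D^2$, and then it is at most

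$$\begin{aligned}
&C\Big(\frac{\rho_B}\delta\Big)^{1/2}D^2V'\left[\frac1{(D^2+\rho_BV)^2}+\int_0^\infty\frac{\rho_B\,dt}{\{(1+\rho_Bt)D^2+\rho_BV\}^2}\right]\\
&\qquad\le C\Big(\frac{\rho_B}\delta\Big)^{1/2}\frac{V'}{D^2+\rho_BV}\;\le\; C\,\frac{V'}{D\sqrt{\delta V}} .
\end{aligned}$$

The last step uses $D^2+\rho_BV\ge2D(\rho_BV)^{1/2}$, and it removes all dependence on $a$ and $n$. Summing over $B$ gives at most $C\Psi(u)\le C\lambda$. This proves (9). ∎

**Lemma 6:** If $Q$ is constant near $u$, or has a finite positive derivative at $u$, then

$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathrm E\big(h_n^{L,1}[u]+h_n^{1,L}[u]\big)=0 .$$

The hypothesis holds on $(F(x-),F(x))$ for every atom $x$, and at $u=F(x)$ for $F_{ac}$-almost all $x$.

**Proof:** By symmetry consider $h_n^{L,1}$. If $Q$ is constant near $u$, this equals $1/(L+1)$ with probability tending to one.

In the other case, the values $n(U_i-u)$, $i\in J$, converge jointly in law to $-\Gamma_L,\dots,-\Gamma_1,\Gamma'$. Here the $\Gamma_j$ are the arrival times of a unit Poisson process and $\Gamma'$ is an independent exponential variable. The values $n(X_i-x)/Q'(u)$ have the same limit. Leverage is affine invariant, bounded, and continuous where $\mathrm{SS}>0$. So $\mathrm Eh_n^{L,1}[u]$ tends to the expected leverage at $0$ of the limiting points.

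By the strong law, as $L\to\infty$ their mean is asymptotic to $-L/2$ and their centered sum of squares to $L^3/12$. Their leverage is thus asymptotic to $4/L$, and bounded convergence applies.

Finally, $0<F'(x)<\infty$ for $F_{ac}$-almost all $x$, and at such a point $Q'(F(x))=1/F'(x)$. ∎

**Lemma 7:** If $k_n\to\infty$, $k_n/n\to0$ and $\min(a_n,b_n)\not\to\infty$, there is a continuous $F$ on $[0,1]$ with $\limsup\int H_n\,dF>0$.

**Proof:** After reflection, restrict $n$ to a subsequence on which $b_n=b$ is constant. Put $q_n(u)=\exp(\lceil nu\rceil-n)$. For the window at $U_0$, let

$$\xi_i=q_n(U_i)/q_n(U_0)\le\exp(1+n(U_i-U_0)).$$

Then $\mathrm E\sum_{J^-}\xi_i\le e$. The distance from $U_0$ to the last point of $J^+$ is a sum of at most $b$ uniform spacings, so its mean is at most $b/n$. Hence $\sum_J\xi_i$ is bounded in probability, while $|J|\to\infty$ in probability.

Choose $K$ so that, for all large $n$, the event $G_n=\{\sum_J\xi_i\le K,\ |J|\ge2K\}$ has probability at least $3/4$. On $G_n$ the $\xi_i$ have mean at most $1/2$ and centered sum of squares at most $K^2$. That sum is positive, because $\xi_i\ge1$ on $J^+$. The target lies at $1$. So the leverage computed from $q_n$ is at least $1/(4K^2)$ on $G_n$.

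We now construct step functions $Q_j=Q_{j-1}+\epsilon_jq_{n_j}$ and tolerances $\eta_j>0$, starting from $Q_0=0$. At stage $j$ put $\epsilon_j=2^{-j}\min(1,\eta_1,\dots,\eta_{j-1})$. The function $Q_{j-1}$ has finitely many jumps. By (2) we can choose $n_j>n_{j-1}$ so that, with probability at least $1/2$, the event $G_{n_j}$ occurs and $Q_{j-1}$ is constant across the window. On that event $Q_j$ and $q_{n_j}$ give the same leverage, by affine invariance.

Since $Q_j$ takes finitely many values, only finitely many configurations of abscissas arise on that event, and each has $\mathrm{SS}>0$. So there is $\eta_j>0$ such that changing $Q_j$ uniformly by at most $\eta_j$ leaves the leverage at least $1/(8K^2)$ there.

The limit $Q=\sum_j\epsilon_jq_{n_j}$ is left continuous and strictly increasing, with values in $(0,1]$. It is therefore the quantile function of a continuous $F$ on $[0,1]$. Since $\|Q-Q_j\|_\infty\le\eta_j$, we have $\int H_{n_j}\,dF\ge1/(16K^2)$ for every $j$. ∎
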